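\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm, amsmath, amsthm, amssymb, booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\asto}{\overset{a.s.}{\to}}
\newcommand{\bvec}{\bm\beta}
\newcommand{\avec}{\bm\alpha}
\newcommand{\w}{\bm w}
\newcommand{\Sx}{\bm\Sigma_{\bm x}}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\Th}{\bm\Theta}
\newcommand{\mA}{\bm A}
\newcommand{\mB}{\bm B}
\newcommand{\mE}{\bm E}
\newcommand{\mG}{\bm G}
\newcommand{\mH}{\bm H}
\newcommand{\mI}{\bm I}
\newcommand{\mM}{\bm M}
\newcommand{\mQ}{\bm Q}
\newcommand{\mS}{\bm S}
\newcommand{\mW}{\bm W}
\newcommand{\mX}{\bm X}
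\newcommand{\mY}{\bm Y}
\newcommand{\mZ}{\bm Z}
\newcommand{\hv}{\hat{\bm v}_{(j)}}
\newcommand{\hu}{\hat{\bm u}_{(j)}}
\newcommand{\hs}{\hat\sigma_{(j)}}
\newcommand{\hp}{\hat\phi_{(j)}}

\title{\bf Trading Penalty for Observations: An Elementary Proof of the Limiting Risk of Envelope-Guided Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envelope-guided regularization (EgReg) is a shrinkage counterpart of the envelope estimator NIECE. Jacobson and Kwon obtained the almost sure limits of the prediction risks of both estimators when the envelope dimension is proportional to the sample size. Their argument rests on three limit theorems from random matrix theory. In this paper, we give a short proof that uses none of them. We bring in the observations one at a time and lower the ridge penalty by a fixed amount at each step, so that the inverse of the penalized Gram matrix barely moves. This yields the risk of EgReg and the bias of NIECE. The variance of NIECE follows from a distance identity above the interpolation threshold, and from a second exchange of penalty for observations below it. Apart from textbook probability, we need only the moment inequalities of Whittle and Burkholder. The proof allows the reduced predictors to have dependent coordinates, as they generally do in the envelope model.
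\end{abstract}

\section{Introduction}

Predictor envelopes reduce a multivariate regression to those directions of the predictors that carry information about the response \citep{Cook2013}. Non-Iterative Envelope Component Estimation (NIECE) finds such directions by assigning a score to each principal component (PC) and keeping the PCs that score highest \citep{Zhang2023}. \citet{JK2025} proposed envelope-guided regularization (EgReg), which uses the scores to shrink the PCs instead. Their main theorem (their Theorem 2) gives the limiting prediction risks of both estimators as the envelope dimension $u^*$ and the sample size $n$ grow proportionally. It shows that the risk of NIECE undergoes double descent, and it identifies the best penalty for EgReg.

Their proof follows the analysis of ridge regression by \citet{Hastie2022}. It combines the Marchenko--Pastur theorem, the deterministic equivalent of \citet{Rubio2011}, and the extreme eigenvalue limits of \citet{Bai1993}. A convergence theorem for analytic functions is then used to differentiate in the penalty, and the Arzel\`a--Ascoli and Moore--Osgood theorems are used to send the penalty to zero. Most of the difficulty lies in the three cited random matrix theorems.

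Other routes to parts of this argument are available. \citet{Yaskov2016a} gave a short proof of the Marchenko--Pastur theorem, which describes the eigenvalue distribution but not the bias along a fixed coefficient matrix. \citet{Stark2026} found a counterexample to a lemma used by \citet{Rubio2011} and proved the deterministic equivalent anew, for penalties bounded away from zero. \citet{Yaskov2016b} and \citet{Chafai2018} controlled the least eigenvalue for rows with dependent coordinates. The work closest to ours is that of \citet{Cheng2024}, who analyzed ridge and ridgeless regression through a martingale that reveals the observations in turn. They obtain nonasymptotic bounds for general covariances, by a much longer argument that assumes sub-Gaussian coordinates or convex concentration.

In this paper, we prove the whole theorem directly, under its original moment condition. We borrow the sequential interpolation from \citet{Cheng2024}, and a rank-one barrier step from \citet{BSS2012} and \citet{SV2013}; see also \citet{Yaskov2014}. Two observations make the proof short. First, the interpolation can follow a nonrandom straight line, along which one estimate covers both a fixed penalty and, when $u^*/n\to\gamma>1$, a penalty that vanishes arbitrarily fast. Second, when $\gamma<1$, a small reserve of observations removes the last of the penalty, and a crude barrier step suffices for this. We therefore need no limiting spectral distribution, no limit theorem for extreme eigenvalues, and no complex analysis.

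Section \ref{sec:model} describes the estimators and their risks. Section \ref{sec:trade} presents the two exchanges of penalty for observations. Section \ref{sec:theory} states the main theorem, together with the finite-sample comparison of \citet{JK2025}, which we also reprove. Section \ref{sec:discussion} discusses the scope of the argument. All proofs are given in full in the appendix.

\section{EgReg, NIECE, and Ridge}\label{sec:model}

Consider the model $\mY=\mX\bvec^*+\mE$ with a nonrandom $\bvec^*\in\mathbb R^{p\times q}$. The $n$ rows $\bm x_i'$ of $\mX$ are i.i.d.\ with mean zero and covariance $\Sx$. The rows of $\mE$ are i.i.d.\ with mean zero and covariance $\bm\Sigma_{\bm\varepsilon}$, and $\mE$ is independent of $\mX$. Put $\tau=\tr\bm\Sigma_{\bm\varepsilon}$. We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms, $\preceq$ for the positive semi-definite order, and $\mW^+$ for the Moore--Penrose inverse of $\mW$.

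The prediction risk of an estimator $\hat\bvec$ is
\[
R(\hat\bvec|\mX)=\E\bigl[\norm{\Sx^{1/2}(\hat\bvec-\bvec^*)}_F^2\bigm|\mX\bigr].
\]
Since $\E[\mE\mE']=\tau\mI$, any matrices $\mB$ and $\bm C$ determined by $\mX$ satisfy
\begin{equation}\label{eqn:bv}
\E\bigl[\norm{\mB+\bm C\mE}_F^2\bigm|\mX\bigr]=\norm{\mB}_F^2+\tau\norm{\bm C}_F^2 .
\end{equation}

\subsection{Sample versus population components}\label{sec:setting}

The sample estimators start from the leading $d\le\rank(\mX)$ singular values of $\mX$ and their left and right singular vectors. Label these $(\hs,\hu,\hv)$ in decreasing order of their envelope scores $\hp$. For $u\le d$ and $\lambda>0$, NIECE and EgReg are
\[
\hat\bvec^N(u)=\sum_{j=1}^u\frac{\hv\hu'\mY}{\hs},\qquad
\hat\bvec^E(d,\lambda)=\sum_{j=1}^d\frac{\hp}{\hp+\lambda}\,\frac{\hv\hu'\mY}{\hs}.
\]
Following \citet{JK2025}, we regard the scores $\widehat{\bm\Phi}$ as given and independent of $\mE$. The reducible risk $R_r(\hat\bvec|\mX,\widehat{\bm\Phi})$ is defined like $R$, with the target $\bvec^*$ replaced by its projection $\sum_{j\le d}\hv\hv'\bvec^*$.

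The asymptotic setting of \citet{JK2025} uses population components. Here $\mX=\mZ\Sx^{1/2}$, where the entries of $\mZ$ are independent copies of a variable $z$ with mean zero and variance one. The envelope is known, and it is spanned by orthonormal eigenvectors of $\Sx$ that form the columns of $\Gam\in\mathbb R^{p\times u^*}$. The eigenvalues and scores of these eigenvectors are set to one. Thus $\Sx\Gam=\Gam$ and $\bvec^*=\Gam\avec$, where $\avec=\Gam'\bvec^*$. The reduced predictors are $\mW=\mX\Gam=\mZ\Gam$, and with $\mS=\mW'\mW/n$ the estimators are
\[
\hat\bvec^E(\lambda)=\Gam(\mS+\lambda\mI)^{-1}\mW'\mY/n,\qquad
\hat\bvec^N=\lim_{\lambda\to0^+}\hat\bvec^E(\lambda)=\Gam\mW^+\mY .
\]
When $\mS$ is invertible, NIECE is least squares on $\mW$. The noise level $\tau$ is fixed, $p\ge u^*$ is arbitrary, and the assumptions are
\begin{equation}\label{eqn:assumptions}
\gamma_n=u^*/n\to\gamma\in(0,\infty),\qquad \norm{\avec}_F^2=c^2,\qquad
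\E\norm{\Gam'\bm x_i}^{8+\delta}<\infty
\end{equation}
for constants $c$ and $\delta>0$.

\begin{remark}
We use the unit scores only as the weights in the estimator, and we require nothing of $\avec$ beyond its norm. This is also how they enter the original proof. (Unnormalized population scores would sum to $c^2$, so they could not all equal one. A common factor in the scores only rescales $\lambda$.)
\end{remark}

\subsection{Risks as traces}

We call a nonrandom positive semi-definite $u^*\times u^*$ matrix with trace one a \textit{test matrix}. Write $\avec\avec'=c^2\Th_0$, where $\Th_0$ is a test matrix, and let $\mQ$ be the projection onto the null space of $\mW$. The estimation errors of EgReg and NIECE are $\Gam(\mS+\lambda\mI)^{-1}(\mW'\mE/n-\lambda\avec)$ and $\Gam(\mW^+\mE-\mQ\avec)$. Because $\Gam'\Sx\Gam=\mI$, identity \eqref{eqn:bv} gives
\begin{align}
R(\hat\bvec^E(\lambda)|\mX)&=c^2\lambda^2\tr\{\Th_0(\mS+\lambda\mI)^{-2}\}
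+\frac{\tau}{n}\tr\{(\mS+\lambda\mI)^{-1}-\lambda(\mS+\lambda\mI)^{-2}\},\label{eqn:riskE}\\
R(\hat\bvec^N|\mX)&=c^2\tr\{\Th_0\mQ\}+\tau\norm{\mW^+}_F^2 .\label{eqn:riskN}
\end{align}

\section{Trading Penalty for Observations}\label{sec:trade}

Throughout this section we assume \eqref{eqn:assumptions}. Let $\w_1',\ldots,\w_n'$ be the rows of $\mW$, and put $\mA_k=\sum_{i\le k}\w_i\w_i'$. For positive definite $\mH$, the Sherman--Morrison formula reads
\begin{equation}\label{eqn:SM}
(\mH^{-1}+\w\w')^{-1}=\mH-\frac{\mH\w\w'\mH}{1+\w'\mH\w}.
\end{equation}
The intuition for our approach is as follows. For a new row $\w$, the matrix $\w\w'$ has mean $\mI$, and $\w'\mH\w$ is close to $\tr\mH$. On average, then, adding $\w\w'$ to $\mH^{-1}$ changes the inverse by about $-s\mH^2$, where $s=1/(1+\tr\mH)$. Adding $s\mI$ has the same effect to first order. In this sense one observation is worth $s$ units of penalty.

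This suggests following the path $\mA_k+\{n\lambda+(n-k)s\}\mI$ for $k=0,\ldots,n$. The path starts at $(n/\mu)\mI$, where $\mu=1/(\lambda+s)$, and ends at $n(\mS+\lambda\mI)$. Its inverse starts with trace $\gamma_n\mu$, so we should take $s=1/(1+\gamma_n\mu)$. Equivalently,
\begin{equation}\label{eqn:mu}
\lambda\mu+\frac{\mu}{1+\gamma_n\mu}=1 .
\end{equation}
For $\lambda>0$, this equation has the unique positive root $\mu=m_{\gamma_n}(-\lambda)$, where
\[
m_\gamma(x)=\frac{1-\gamma-x-\sqrt{(1-\gamma-x)^2-4\gamma x}}{2\gamma x},\qquad x<0 .
\]
Our first proposition confirms that the inverses at the two ends of the path agree.

\begin{prop}\label{prop:path}
Let $\lambda_n>0$ be nonrandom, put $\mu_n=m_{\gamma_n}(-\lambda_n)$, and suppose that $\liminf_n\lambda_n\mu_n>0$. Then, for every sequence of test matrices $\Th$,
\[
\mu_n^{-1}\tr\{\Th(\mS+\lambda_n\mI)^{-1}\}\asto1 .
\]
\end{prop}

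The hypothesis holds for any fixed penalty. Since \eqref{eqn:mu} forces $\lambda_n\mu_n>1-1/\gamma_n$, it also holds for \textit{every} sequence of penalties when $\gamma>1$.

When $\gamma<1$, the hypothesis excludes vanishing penalties. In that case we hold back a fraction of the observations, as in the sprinkling arguments of percolation theory, and spend them to remove the penalty.

\begin{prop}\label{prop:reserve}
Fix $t>0$ and $\rho\in(0,1)$, and let $N=\lfloor\rho n\rfloor$. There is a constant $\lambda>0$ such that, almost surely, the following holds for all large $n$: if $\tr\{(\mA_N+N\lambda\mI)^{-1}\}\le t$, then $\mA_n$ is invertible and $\tr\{\mA_n^{-1}\}\le t$.
\end{prop}

Any positive $\lambda$ will serve in our application, so the proof of Proposition \ref{prop:reserve} needs no sharp estimates.

\section{Theory}\label{sec:theory}

We now state the two theorems of \citet{JK2025}, keeping their numbering.

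\subsection{Finite-sample risk comparison}

As is implicit in the original proof, we suppose here that $\tau>0$ and that the scores in use are positive.

\begin{thm}\label{thm:finite}
For all $n$, $p$, and $1\le u\le\rank(\mX)$, there are $d\ge u$ and $\lambda>0$ with
$R_r(\hat\bvec^E(d,\lambda)|\mX,\widehat{\bm\Phi})<R_r(\hat\bvec^N(u)|\mX,\widehat{\bm\Phi})$.
\end{thm}

The reason is the one that \citet{Hoerl1970} found for ridge regression. A small penalty lowers the variance to first order and raises the squared bias only to second order. No trace inequality is needed.

\subsection{Limiting prediction risk}

\begin{thm}\label{thm:limit}
In the asymptotic setting of Section \ref{sec:setting}, assume \eqref{eqn:assumptions} and write $m=m_\gamma$. Then
\[
R(\hat\bvec^N|\mX)\asto
\begin{cases}
\tau\gamma/(1-\gamma)&\text{if }\gamma<1,\\
c^2(1-1/\gamma)+\tau/(\gamma-1)&\text{if }\gamma>1,
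\end{cases}
\]
and, for every $\gamma\in(0,\infty)$ and $\lambda>0$,
\[
R(\hat\bvec^E(\lambda)|\mX)\asto\mathcal R(\lambda):=c^2\lambda^2m'(-\lambda)+\tau\gamma\{m(-\lambda)-\lambda m'(-\lambda)\}.
\]
For $c^2,\tau>0$, the penalty $\lambda^*=\tau\gamma/c^2$ minimizes $\mathcal R$, and $\mathcal R(\lambda^*)=\tau\gamma\,m(-\lambda^*)$.
\end{thm}

Table \ref{tbl:tools} shows what replaces each tool in the original proof.

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of Theorem \ref{thm:limit}}\label{tbl:tools}
\begin{tabular}{lll}
\toprule
Quantity & \citet{JK2025} & This paper\\
\midrule
$(\mS+\lambda\mI)^{-1}$ & Marchenko--Pastur, Rubio--Mestre & Proposition \ref{prop:path}\\
$(\mS+\lambda\mI)^{-2}$ & Convergence of analytic functions & Convexity\\
NIECE bias, $\gamma>1$ & Bai--Yin, exchange of limits & Proposition \ref{prop:path}\\
NIECE variance, $\gamma>1$ & Bai--Yin, exchange of limits & Distance identity\\
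NIECE variance, $\gamma<1$ & Bai--Yin, exchange of limits & Propositions \ref{prop:path} and \ref{prop:reserve}\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The original proof applies the theorem of \citet{Bai1993}, which concerns matrices with i.i.d.\ entries, to $\mW=\mZ\Gam$. The entries in a row of $\mW$ are uncorrelated, but they need not be independent. For example, if $z_1$ and $z_2$ are random signs, exactly one of $(z_1\pm z_2)/\sqrt2$ is zero. That route therefore needs a further argument for general $\Gam$ and non-Gaussian $z$. Our proof covers every $\Gam$ at no extra cost.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have derived the limiting risks of EgReg and NIECE from rank-one updates and classical moment bounds. The function $m$ is usually introduced as a Stieltjes transform. Here it arises from \eqref{eqn:mu}, which sets the rate of exchange between observations and penalty.

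The proof uses only that the rows of $\mW$ are independent, have second moment matrix $\mI$, and satisfy the quadratic form bound \eqref{eqn:whittle} below. Theorem \ref{thm:limit} therefore holds for any reduced design with these properties. Like the original theorem, it treats the envelope and the scores as known. Accounting for their estimation would require additional ideas, because the reduced rows would no longer be independent.

\appendix
\section{Theoretical Proofs}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $d=u$ and put $f_j=\hp/(\hp+\lambda)$. By \eqref{eqn:bv}, the reducible risk of EgReg is
\[
\Bigl\lVert\Sx^{1/2}\sum_{j\le u}(1-f_j)\hv\hv'\bvec^*\Bigr\rVert_F^2+\tau\sum_{j\le u}f_j^2\,\frac{\hv'\Sx\hv}{\hs^2}.
\]
At $\lambda=0$ this is the reducible risk of NIECE. The first term is $O(\lambda^2)$, while $f_j^2$ has derivative $-2/\hp$ at zero. Moreover $\hv'\Sx\hv>0$, because the row space of $\mX$ lies in the range of $\Sx$ almost surely. The risk thus has a negative derivative at zero, and every small $\lambda>0$ works.
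\end{proof}

From now on we write $u$ for $u^*$. We quote two inequalities.
\begin{itemize}
\item If $\bm z$ has i.i.d.\ entries distributed as $z$, $\ell\ge2$, and $\mB$ is nonrandom, then $\E|\bm z'\mB\bm z-\tr\mB|^\ell\le C_\ell\norm{\mB}_F^\ell$, where $C_\ell$ depends only on $\ell$ and $\E|z|^{2\ell}$ (\citealp{Whittle1960}; see also \citealp[Lemma B.26]{Bai2010}).
\item Martingale differences $\xi_k$ satisfy $\E(\sum_k\xi_k)^4\le C\E(\sum_k\xi_k^2)^2$ for an absolute constant $C$ \citep{Burkholder1973}.
\end{itemize}
The conditional mean of $W_{11}$ given $Z_{1j}$ is $\Gamma_{j1}Z_{1j}$. Choosing $j$ with $\Gamma_{j1}\ne0$, we see from \eqref{eqn:assumptions} and Jensen's inequality that $\E|z|^{8+\delta}<\infty$. Since $\Gam\mB\Gam'$ has the same trace and Frobenius norm as $\mB$, we obtain
\begin{equation}\label{eqn:whittle}
\E[\w_k'\mB\w_k]=\tr\mB,\qquad
\E|\w_k'\mB\w_k-\tr\mB|^\ell\le C_\ell\norm{\mB}_F^\ell\quad(2\le\ell\le4+\delta/2).
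\end{equation}

\begin{lem}\label{lem:lln}
In both statements below, the variables may depend on $n$ but the bounds on them may not.
\begin{enumerate}
\item[(a)] If each $\mB_k$ is a function of $(\w_i)_{i\ne k}$ and $\norm{\mB_k}$ is bounded by a constant, then $\max_{k\le n}|\w_k'\mB_k\w_k-\tr\mB_k|/u\asto0$.
\item[(b)] If $\xi_1,\ldots,\xi_n$ are martingale differences with bounded fourth moments, then $n^{-1}\sum_k\xi_k\asto0$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\epsilon>0$. In (a) we have $\norm{\mB_k}_F=O(\sqrt u)$. Apply \eqref{eqn:whittle} conditionally on the other rows, with $\ell=4+\delta/2$. By Markov's inequality and a union bound, the maximum exceeds $\epsilon$ with probability $O(nu^{-\ell/2})=O(n^{-1-\delta/4})$. In (b) we have $\E(\sum_k\xi_k)^4\le Cn\sum_k\E\xi_k^4=O(n^2)$, so the average exceeds $\epsilon$ in absolute value with probability $O(n^{-2})$. Both claims follow from the Borel--Cantelli lemma.
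\end{proof}

These probabilities remain summable when $n$ is replaced by $N=\lfloor\rho n\rfloor$. Lemma \ref{lem:lln}, and with it the next proof, therefore also applies to the first $N$ rows, with $u/N$ in place of $\gamma_n$.

\begin{proof}[Proof of Proposition \ref{prop:path}]
We drop the subscripts on $\lambda_n$ and $\mu_n$, and choose a constant $L\ge1$ with $\lambda\mu\ge1/L$ for all $n$. Put $s=1/(1+\gamma_n\mu)$ and $a=s\mu$. Then $a\gamma_n=1-s$, and \eqref{eqn:mu} gives $a=1-\lambda\mu\in(0,1)$. Define
\[
\mG_k=\Bigl\{\Bigl(1-\frac{ka}{n}\Bigr)\mI+\frac{\mu}{n}\mA_k\Bigr\}^{-1},\qquad
\mH_k=\Bigl\{\Bigl(1-\frac{ka}{n}\Bigr)\mI+\frac{\mu}{n}\mA_{k-1}\Bigr\}^{-1}.
\]
For $k\le n$ these matrices have norm at most $L$, and $\mH_k$ depends only on $\w_1,\ldots,\w_{k-1}$. Since $\mG_0=\mI$ and $\mG_n=\mu^{-1}(\mS+\lambda\mI)^{-1}$, we must show that $\tr\{\Th(\mG_n-\mG_0)\}\asto0$.

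From $\mG_{k-1}^{-1}=\mH_k^{-1}+(a/n)\mI$ we get
\[
\mH_k-\mG_{k-1}=\frac an\mH_k\mG_{k-1}=\frac an\mH_k^2-\frac{a^2}{n^2}\mH_k^2\mG_{k-1}.
\]
Next apply \eqref{eqn:SM} to the vector $\sqrt{\mu/n}\,\w_k$, and multiply the numerator and denominator by $s$. This gives
\[
\mG_k-\mH_k=-\frac an\,\frac{\mH_k\w_k\w_k'\mH_k}{\omega_k},\qquad
\omega_k=s+(1-s)\frac{\w_k'\mH_k\w_k}{u}.
\]
Let $\mB_k=\mH_k\Th\mH_k$. This matrix is positive semi-definite, and $\norm{\mB_k}_F\le\tr\mB_k\le L^2$. Adding the last two displays yields
\begin{equation}\label{eqn:step}
\tr\{\Th(\mG_k-\mG_{k-1})\}=\frac an\Bigl(\tr\mB_k-\frac{\w_k'\mB_k\w_k}{\omega_k}\Bigr)+r_k,\qquad |r_k|\le\frac{L^3}{n^2}.
\end{equation}

We first use \eqref{eqn:step} with $\Th=\mI/u$, so that $\mB_k=\mH_k^2/u$, to show that every $\omega_k$ is close to one. Put $e_k=|u^{-1}\tr\mG_k-1|$ and
\[
\zeta_n=\frac{L^2}{n}+\max_{k\le n}\max_{j=1,2}\frac{|\w_k'\mH_k^j\w_k-\tr\mH_k^j|}{u}.
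\]
Lemma \ref{lem:lln}(a) gives $\zeta_n\asto0$. Because $\norm{\mH_k-\mG_{k-1}}\le L^2/n$, we have $|\omega_k-1|\le e_{k-1}+\zeta_n$. If this bound is at most $1/2$, the term in parentheses in \eqref{eqn:step} has absolute value
\[
\frac{|(\omega_k-1)\tr\mB_k+(\tr\mB_k-\w_k'\mB_k\w_k)|}{\omega_k}\le2L^2(e_{k-1}+\zeta_n)+2\zeta_n .
\]
As $|r_k|\le L\zeta_n/n$, it follows in that case that
\[
e_k+\zeta_n\le(1+5L^2/n)(e_{k-1}+\zeta_n).
\]
Now $e_0=0$. Once $\exp(5L^2)\zeta_n\le1/2$, induction on $k$ therefore gives $e_k+\zeta_n\le(1+5L^2/n)^k\zeta_n\le\exp(5L^2)\zeta_n$ for all $k\le n$. Hence $\max_k|\omega_k-1|\asto0$.

The $\omega_k$ do not depend on $\Th$. For a general test matrix, we sum \eqref{eqn:step} over $k$ to get
\[
\tr\{\Th(\mG_n-\mG_0)\}=\frac an\sum_{k=1}^n(\tr\mB_k-\w_k'\mB_k\w_k)
+\frac an\sum_{k=1}^n\Bigl(1-\frac1{\omega_k}\Bigr)\w_k'\mB_k\w_k+O(1/n).
\]
By \eqref{eqn:whittle}, the terms of the first sum are martingale differences with bounded fourth moments. Their average tends to zero almost surely by Lemma \ref{lem:lln}(b). In particular, the nonnegative numbers $\w_k'\mB_k\w_k$ have average at most $L^2+o(1)$. Since $\max_k|1-1/\omega_k|\asto0$, the second term tends to zero as well.
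\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reserve}]
For positive definite $\mB$, \eqref{eqn:whittle} gives $\E(\w_k'\mB\w_k)^2\le(1+C_2)(\tr\mB)^2$. The Paley--Zygmund inequality, $\Prob(\xi\ge\E\xi/2)\ge(\E\xi)^2/(4\E\xi^2)$ for $\xi\ge0$, then shows that
\begin{equation}\label{eqn:PZ}
\Prob(\w_k'\mB\w_k\ge\tfrac12\tr\mB)\ge2\kappa,\qquad\text{where }\kappa=\frac1{8(1+C_2)}.
\end{equation}
Set $\eta=1/(2+4t/\kappa)$ and $\lambda=\eta\kappa(1-\rho)/2$.

We begin with the barrier step. Let $\mM$ be positive definite with $\tr\mM^{-1}\le t$. Then $\mM\succeq t^{-1}\mI\succeq2\eta\mI$, so $\mH=(\mM-\eta\mI)^{-1}$ satisfies $\mM^{-1}\preceq\mH\preceq2\mM^{-1}$. Consequently $\tr\mH\le2t$, and also
\[
\tr\mH=\tr\mM^{-1}+\eta\tr\{\mH\mM^{-1}\}\le t+\eta\tr\mH^2 .
\]
Call a row $\w$ \textit{good} for $\mM$ if $\w'\mH^2\w\ge\frac12\tr\mH^2$ and $\w'\mH\w\le2t/\kappa$. By \eqref{eqn:PZ} and Markov's inequality, a row independent of $\mM$ is good with probability at least $2\kappa-\kappa=\kappa$. For a good row, \eqref{eqn:SM} gives
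\[
\tr\{(\mM-\eta\mI+\w\w')^{-1}\}=\tr\mH-\frac{\w'\mH^2\w}{1+\w'\mH\w}\le\tr\mH-\eta\tr\mH^2\le t .
\]

On the event $\tr\{(\mA_N+N\lambda\mI)^{-1}\}\le t$, start from $\mM=\mA_N+N\lambda\mI$ and examine $\w_{N+1},\ldots,\w_n$ in turn. If $\w_k$ is good for the current $\mM$, replace $\mM$ by $\mM-\eta\mI+\w_k\w_k'$. Otherwise leave $\mM$ unchanged. If $J$ rows are good, the final matrix satisfies
\[
\bm 0\prec\mM\preceq\mA_n+(N\lambda-\eta J)\mI,\qquad\tr\mM^{-1}\le t .
\]
Off that event, declare all of these rows good. In either case, each of them is good with conditional probability at least $\kappa$ given the earlier rows. Lemma \ref{lem:lln}(b), applied to the conditionally centered indicators (and to zeros for $k\le N$), gives $J\ge\kappa(1-\rho)n-o(n)$ almost surely. Thus $\eta J\ge N\lambda$ for all large $n$. On the event above we then have $\bm0\prec\mM\preceq\mA_n$, which proves the claim.
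\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\textit{The risk of EgReg.}
For test matrices $\Th$, let $F_n(\lambda)=\tr\{\Th(\mS+\lambda\mI)^{-1}\}$. Proposition \ref{prop:path} gives $F_n(\lambda)\asto m(-\lambda)$ for each $\lambda>0$. As in \citet{Dobriban2018}, we reach the squared inverse by differentiating in $\lambda$. Since $F_n$ is convex, for $0<h<\lambda$ we have
\[
\frac{F_n(\lambda)-F_n(\lambda+h)}{h}\le\tr\{\Th(\mS+\lambda\mI)^{-2}\}\le\frac{F_n(\lambda-h)-F_n(\lambda)}{h}.
\]
Letting $n\to\infty$, and then $h\to0$ along a sequence, shows that $\tr\{\Th(\mS+\lambda\mI)^{-2}\}\asto m'(-\lambda)$. Using these limits in \eqref{eqn:riskE} with $\Th=\Th_0$ and $\Th=\mI/u$ gives $R(\hat\bvec^E(\lambda)|\mX)\asto\mathcal R(\lambda)$.

\medskip\noindent\textit{The optimal penalty.}
Let $x_1,\ldots,x_u\ge0$ be the eigenvalues of $\mS$. The same limits with $\Th=\mI/u$ show that, almost surely,
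\[
\mathcal R(\lambda)=\lim_{n\to\infty}\frac{\tau\gamma}{u}\sum_{j=1}^u\frac{x_j+\lambda^2/\lambda^*}{(x_j+\lambda)^2}.
\]
By the Cauchy--Schwarz inequality, $(x+\lambda)^2\le(x+\lambda^2/\lambda^*)(x+\lambda^*)$. Each summand is therefore at least $1/(x_j+\lambda^*)$, with equality when $\lambda=\lambda^*$. Hence $\mathcal R(\lambda)\ge\tau\gamma\,m(-\lambda^*)=\mathcal R(\lambda^*)$.

\medskip\noindent\textit{The risk of NIECE for $\gamma>1$.}
For each $n$ and every outcome, $\lambda(\mS+\lambda\mI)^{-1}\to\mQ$ as $\lambda\to0^+$. We can thus choose nonrandom $\lambda_n\in(0,1/n)$ so small that
\[
\Prob\bigl(\norm{\lambda_n(\mS+\lambda_n\mI)^{-1}-\mQ}>1/n\bigr)\le n^{-2}.
\]
By \eqref{eqn:mu}, $\lambda_n\mu_n>1-1/\gamma_n$. Hence $\mu_n\to\infty$, and \eqref{eqn:mu} then gives $\lambda_n\mu_n\to1-1/\gamma$. Proposition \ref{prop:path} and the Borel--Cantelli lemma now yield $\tr\{\Th_0\mQ\}\asto1-1/\gamma$.

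For the variance we use the negative second moment identity \citep[Lemma A.4]{Tao2010}, which we derive along the way. Let $\mQ_k$ be the projection onto the orthogonal complement of $\{\w_i:i\ne k\}$, and put $h_k=\w_k'\mQ_k\w_k$. Since $\tr\mQ_k\ge u-n+1$, Lemma \ref{lem:lln}(a) shows that, almost surely, all the $h_k$ are positive for large $n$. The rows are then linearly independent, so $\tr\mQ_k=u-n+1$, and the same lemma gives $\max_k|h_k/n-(\gamma-1)|\asto0$. The vector $\mQ_k\w_k/h_k$ lies in the row space of $\mW$, and $\mW$ maps it to the $k$th standard basis vector. It is therefore the $k$th column of $\mW^+$, and
\[
\norm{\mW^+}_F^2=\sum_{k=1}^n\frac1{h_k}\asto\frac1{\gamma-1}.
\]
Substituting both limits into \eqref{eqn:riskN} settles this case.

\medskip\noindent\textit{The risk of NIECE for $\gamma<1$.}
For $g\in(0,1)$, the number $\mu=m_g(-\lambda)$ solves $\lambda\mu+\mu/(1+g\mu)=1$. It follows that $\mu<1/(1-g)$ for every $\lambda>0$, and hence that $\mu\to1/(1-g)$ as $\lambda\to0^+$.

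Fix $t>\gamma/(1-\gamma)$, and choose $\rho\in(\gamma,1)$ so that $g=\gamma/\rho$ satisfies $g/(1-g)<t$. Take $N$ and $\lambda$ from Proposition \ref{prop:reserve}. Proposition \ref{prop:path}, applied to the first $N$ rows with $\Th=\mI/u$, gives
\[
\tr\{(\mA_N+N\lambda\mI)^{-1}\}\asto g\,m_g(-\lambda)<\frac{g}{1-g}<t .
\]
So, almost surely, $\mA_n$ is invertible and $\tr\mA_n^{-1}\le t$ for all large $n$. In the other direction, for every $\lambda>0$,
\[
\tr\mA_n^{-1}\ge\tr\{(\mA_n+n\lambda\mI)^{-1}\}\asto\gamma\,m(-\lambda).
\]
Letting $t\downarrow\gamma/(1-\gamma)$ in the upper bound and $\lambda\downarrow0$ in the lower bound, both along sequences, we conclude that $\tr\mA_n^{-1}\asto\gamma/(1-\gamma)$. When $\mA_n$ is invertible, $\mQ=\bm0$ and $\norm{\mW^+}_F^2=\tr\mA_n^{-1}$. Formula \eqref{eqn:riskN} now gives the stated limit.
\end{proof}

\end{document}
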